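# Stability of Client-Level DP-FL: A Short Proof by Gaussian Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private federated learning (DP-FL) should generalize both to new samples from its clients and to clients it has never seen. Anonymous (2027) bounds each of these errors twice, once through total variation (TV) distance and once through KL divergence, by separate arguments. We obtain all four bounds from one short argument, with the same assumptions and constants. We interpolate linearly between the server updates on two neighboring datasets and differentiate the Gaussian density of the training trajectory. The logarithmic derivative is a sum of orthogonal terms. Its first absolute moment gives the TV-based bounds, and its second moment gives the KL-based bounds. The proof needs no inequality from information theory and no recursion over communication rounds. It also slightly improves the dependence of the within-client bounds on the number of local steps.

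## 1 Introduction

In client-level DP-FL, selected clients run local SGD, their updates are clipped, and the server adds Gaussian noise to the average (Geyer et al., 2017; McMahan et al., 2018). Since both the clients and their samples are random, the generalization error has an unseen-client part and a within-client part (Yuan et al., 2022).

The main result of Anonymous (2027, Theorems 1 and 2) controls these parts by the stability of the output under replacement of a client or a sample. Its TV-based bound is linear in the participation ratio and adds up the contributions of the rounds. Its KL-based bound involves the square root of that ratio and adds the contributions in squares.

The two bounds have different proofs, and neither proof yields the other bound. Summing one-round TV distances does not produce square-root growth in the number of rounds. Passing through KL divergence and Pinsker's inequality loses the constant $\sqrt{2/\pi}$ of the TV-based bound, already for a single Gaussian step.

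In this work, we replace both arguments by one derivative. Let $\lambda\in[0,1]$ move the server update linearly from one dataset to the other. For a loss with values in $[0,B]$, the expected loss changes by at most

$$\frac B2\int_0^1\mathbb E\Big|\sum_t\langle H_t^\lambda,Z_t\rangle\Big|\,d\lambda,$$

where $Z_t$ is the standard Gaussian noise of round $t$ and $H_t^\lambda$ is the difference of the two updates in units of the noise scale. Our contributions are:

- We derive the TV- and KL-based bounds as the $L^1$ and $L^2$ estimates of this one sum. Their constants, $\sqrt{2/\pi}$ and $1$, are the $L^1$ and $L^2$ norms of a standard normal variable.
- We treat both kinds of replacement and both moments with one pathwise estimate for local SGD. This estimate also saves a factor $\tau$, respectively $\sqrt\tau$, in the step-size branch of the within-client bounds, where $\tau$ is the number of local steps.

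## 2 Related Work

**Generalization in Federated Learning.** Yuan et al. (2022) distinguish the two levels of generalization. Wang et al. (2025) bound them by conditional mutual information, and Filatrella et al. (2026) by Wasserstein distance. The bounds proved here are due to Anonymous (2027), whose proof is the only one we know. We keep three ingredients of that proof: the exchange argument linking stability to generalization (Bousquet & Elisseeff, 2002), the growth recursion for SGD (Hardt et al., 2016), and its elementary bounds on gradient differences. All three are proved again below.

**Generalization of Noisy Iterative Algorithms.** The usual method follows a divergence through the iterations. Pensia et al. (2018) use the chain rule for mutual information, Mou et al. (2018) use Hellinger distance, and Li et al. (2020) and Banerjee et al. (2022) use the KL chain rule. With further work, the last three combine linear dependence on the sampling rate with square-root dependence on time, when steps are small relative to the noise. The bounds considered here hold at every noise level. Wang et al. (2023) treat TV, KL and $\chi^2$ together when each sample is used once, and return to the mutual-information chain rule when samples are reused.

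**Score-Function Methods.** Differentiating a path density is the classical likelihood-ratio method (Reiman & Weiss, 1989; Glynn & L'Ecuyer, 1995). Fournié et al. (1999) give the formula for perturbing the drift of a diffusion. Integrating the score along a parametric family is also classical (Ibragimov & Has'minskii, 1981). Closest to our second-moment estimate are the path-space Fisher information bounds of Dupuis et al. (2016) and the composition theorem for private SGD of Guo et al. (2022). The latter differentiate with respect to a data point and therefore smooth the clipping map. We interpolate after clipping, so neither clipping nor local training is differentiated. We claim no novelty for the score identity, only for its use to prove these stability bounds together.

## 3 Problem Formulation

The setting is that of Anonymous (2027), in lighter notation. Vector norms are Euclidean.

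**FL Setup.** There are $M\ge2$ clients, with distributions $\mathcal P_i$ drawn independently from a meta-distribution $\Pi$. Client $i$ holds $n_i$ independent samples $\mathcal D_i=(z_{i,1},\dots,z_{i,n_i})$ from $\mathcal P_i$. Write $\mathcal D=(\mathcal D_1,\dots,\mathcal D_M)$ and $n=\min_i n_i$.

**Loss and Risk Functions.** For a measurable loss $\phi(\theta;z)$ with $\theta\in\mathbb R^d$, put

$$\hat\Phi_i(\theta)=\frac1{n_i}\sum_j\phi(\theta;z_{i,j}),\qquad \Phi_i(\theta)=\mathbb E_{z\sim\mathcal P_i}\phi(\theta;z),\qquad \Phi_\Pi(\theta)=\mathbb E_{\mathcal P\sim\Pi}\mathbb E_{z\sim\mathcal P}\phi(\theta;z).$$

Let $\hat\Phi$ and $\Phi_{\rm part}$ be the averages of $\hat\Phi_i$ and $\Phi_i$ over the $M$ clients.

**Generalization Error.** For the final model $\theta_T$, the unseen-client and within-client errors are

$$\mathrm{Gen}_{\rm c}=\mathbb E[\Phi_\Pi(\theta_T)-\Phi_{\rm part}(\theta_T)],\qquad \mathrm{Gen}_{\rm s}=\mathbb E[\Phi_{\rm part}(\theta_T)-\hat\Phi(\theta_T)].$$

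Their sum is $\mathrm{Gen}_{\rm total}$.

**Client-Level DP-FL.** Training starts at a fixed $\theta_0$. Round $t\in\{0,\dots,T-1\}$ draws a uniform set $\mathcal M_t$ of $m$ clients. For every client $i$ and every $0\le r<\tau$, it also draws a uniform set $J_{i,r}\subseteq[n_i]$ of $b$ indices. We denote these sampling choices collectively by $\omega_t$. Starting from the global model $x$, client $i$ computes

$$y_0=x,\qquad y_{r+1}=y_r-\eta_t\,g_{i,r}(y_r),\qquad g_{i,r}(y)=\frac1b\sum_{j\in J_{i,r}}\nabla\phi(y;z_{i,j}).$$

Its clipped update $\bar\Delta_i$ is the projection of $y_\tau-x$ onto the centered ball of radius $C$. The server sets

$$\theta_{t+1}=F_t(\theta_t,\omega_t)+\nu Z_t,\qquad F_t(x,\omega_t)=x+\frac1m\sum_{i\in\mathcal M_t}\bar\Delta_i,\qquad \nu=\frac{\sigma C}m, \tag{1}$$

where $Z_t\sim\mathcal N(0,I_d)$. All client sets, index sets and noise vectors are independent of one another and of the data.

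## 4 Stability-Based Generalization Analysis

A *client replacement* $\mathcal D^{(u)}$ substitutes for $\mathcal D_u$ a sample of the same size from a fresh $\mathcal P'_u\sim\Pi$. A *sample replacement* $\mathcal D^{(u,v)}$ substitutes a fresh $z'_{u,v}\sim\mathcal P_u$ for $z_{u,v}$. Let $R(\mathcal D,z)$ be the mean of $\phi(\theta_T;z)$ over the randomness of the algorithm run on $\mathcal D$.

**Definition 1 (Distributional Stability).** $\Gamma_{\rm c}$ is the least constant that almost surely bounds $\sup_z|R(\mathcal D,z)-R(\mathcal D',z)|$ for every client replacement $\mathcal D'$. The constant $\Gamma_{\rm s}$ is defined likewise with sample replacements.

**Lemma 1 (Stability Controls Generalization).** *For a bounded loss, $|\mathrm{Gen}_{\rm c}|\le\Gamma_{\rm c}$ and $|\mathrm{Gen}_{\rm s}|\le\Gamma_{\rm s}$.*

Appendix A contains the standard proof. We use Assumptions 1–4 of Anonymous (2027). Each holds for all parameters, samples and clients. The second and third are imposed on $\mathcal D$ and on its client replacements.

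**Assumption 1.** $\|\nabla\phi(\theta;z)-\nabla\phi(\theta';z)\|\le\beta\|\theta-\theta'\|$.

**Assumption 2.** $\frac1{n_i}\sum_j\|\nabla\phi(\theta;z_{i,j})-\nabla\hat\Phi_i(\theta)\|^2\le\varsigma^2$.

**Assumption 3.** $\|\nabla\hat\Phi_i(\theta)-\nabla\hat\Phi(\theta)\|\le G$.

**Assumption 4.** $0\le\phi(\theta;z)\le B$.

Each level enters the result through two numbers:

$$p_{\rm c}=\frac mM,\quad K_{\rm c}=\varsigma+\frac{MG}{M-1};\qquad\quad p_{\rm s}=\frac{m\tau b}{Mn},\quad K_{\rm s}=\frac{\sqrt{2\beta B}}b.$$

Here $p$ bounds the probability that a round reads replaced data, and $2K$ bounds the resulting change in a mini-batch gradient, in root mean square. Let $\gamma_k$ be the $L^k$ norm of a standard normal variable, so that $\gamma_1=\sqrt{2/\pi}$ and $\gamma_2=1$.

**Theorem 1 (Anonymous, 2027, Theorems 1 and 2).** *Let Assumptions 1–4 hold, let $\sigma>0$, and let the step sizes $\eta_t\ge0$ be arbitrary. For each level $\ell\in\{\mathrm c,\mathrm s\}$ and each $k\in\{1,2\}$,*

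$$|\mathrm{Gen}_\ell|\le\Gamma_\ell\le B\min\left\{1,\ \frac{\gamma_k\,p_\ell^{1/k}}{\sigma}\min\left\{T^{1/k},\ \frac{\tau K_\ell}{C}\Big(\sum_{t=0}^{T-1}\eta_t^k e^{k\eta_t\beta\tau}\Big)^{1/k}\right\}\right\}. \tag{2}$$

*In particular, $\mathrm{Gen}_{\rm total}\le\Gamma_{\rm c}+\Gamma_{\rm s}$.*

The proof is in Appendix B.

**Remark 1 (Correspondence with the original bounds).** The case $k=1$ is the TV-based bound, equation (5) of Anonymous (2027), and the case $k=2$ is the KL-based bound, equation (6) there. All constants agree. KL divergence is an intermediate quantity in the original proof and does not occur in either statement, so we never estimate it.

**Remark 2 (Comparison of the proofs).** Merging the original four local recursions into one is a matter of organization. Even after such a merger, the divergence method needs both of the middle columns below. Interpolation replaces both.

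| Step | Original TV proof | Original KL proof | This proof |
|---|---|---|---|
| Comparing losses | TV bound | TV bound and Pinsker's inequality | Integrate one derivative |
| Combining rounds | Kernel contraction and a recursion | Chain rule, data processing and a recursion | Take a moment of a sum |
| Random sampling | Convexity of TV, concavity of the normal distribution function on $[0,\infty)$ | Joint convexity of KL | Take an expectation |
| Gaussian noise | Formula for TV between Gaussians | Formula for KL between Gaussians | The moment $\gamma_k$ |

**Corollary 1 (Dependence on local steps).** *For $\ell=\mathrm s$, the bound (2) remains true with $\tau^{-1/k}K_{\rm s}$ in place of $K_{\rm s}$.*

Appendix C gives the one change needed in the proof.

## 5 Conclusion

The TV- and KL-based generalization bounds for client-level DP-FL are two moment estimates of one random variable, the score of an interpolated training trajectory. This gives a single elementary proof of both. It also explains their form: the powers of the participation ratio and of the horizon, and the leading constant, all come from the choice of the $L^1$ or the $L^2$ norm.

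## A Proof of Lemma 1

Draw a fresh $z'\sim\mathcal P'_u$. The pair $(\mathcal D^{(u)},\mathcal P'_u)$ has the same law as $(\mathcal D,\mathcal P_u)$, and $(\mathcal D^{(u,v)},z'_{u,v})$ has the same law as $(\mathcal D,z_{u,v})$. Hence

$$\begin{aligned}
\mathbb E[\Phi_\Pi(\theta_T)-\Phi_u(\theta_T)]&=\mathbb E[R(\mathcal D,z')-R(\mathcal D^{(u)},z')],\\
\mathbb E[\Phi_u(\theta_T)-\phi(\theta_T;z_{u,v})]&=\mathbb E[R(\mathcal D,z'_{u,v})-R(\mathcal D^{(u,v)},z'_{u,v})].
\end{aligned}$$

The right sides have absolute value at most $\Gamma_{\rm c}$ and $\Gamma_{\rm s}$, respectively. Average over $v$ and then over $u$. ∎

## B Proof of Theorem 1

The argument rests on a statement about arbitrary Gaussian recursions.

**Lemma 2 (Gaussian Interpolation).** *Let $\omega_t$, $Z_t$ and $\nu$ be as in Section 3. Let $F_t$ and $h_t$ be any measurable maps into $\mathbb R^d$, with $h_t$ bounded. For $\lambda\in[0,1]$ define*

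$$\theta^\lambda_0=\theta_0,\qquad \theta^\lambda_{t+1}=F_t(\theta^\lambda_t,\omega_t)+\lambda\nu\,h_t(\theta^\lambda_t,\omega_t)+\nu Z_t.$$

*Then for every measurable $f:\mathbb R^d\to[0,B]$ and $k\in\{1,2\}$,*

$$|\mathbb Ef(\theta^1_T)-\mathbb Ef(\theta^0_T)|\le\frac{B\gamma_k}2\Big(\sum_{t=0}^{T-1}\sup_x\mathbb E\|h_t(x,\omega_t)\|^k\Big)^{1/k}.$$

*Proof.* Given $\omega=(\omega_t)_t$, the path $(\theta_1^\lambda,\dots,\theta_T^\lambda)$ has density

$$\rho_\lambda(x_1,\dots,x_T)=(2\pi\nu^2)^{-dT/2}e^{-\frac12\sum_t\|\zeta_t\|^2},\qquad \zeta_t=\frac{x_{t+1}-F_t(x_t,\omega_t)}\nu-\lambda h_t(x_t,\omega_t),$$

where $x_0=\theta_0$. With the points $x_t$ held fixed,

$$\partial_\lambda\rho_\lambda=\rho_\lambda\sum_t\langle h_t(x_t,\omega_t),\zeta_t\rangle.$$

On the random path $\theta^\lambda$ we have $\zeta_t=Z_t$, so the last sum becomes $S_\lambda=\sum_t\langle H_t^\lambda,Z_t\rangle$, where $H_t^\lambda=h_t(\theta_t^\lambda,\omega_t)$. Since $\rho_0$ and $\rho_1$ both integrate to one, we may subtract $B/2$ from $f$. The fundamental theorem of calculus and Tonelli's theorem then give

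$$|\mathbb Ef(\theta^1_T)-\mathbb Ef(\theta^0_T)|\le\frac B2\,\mathbb E_\omega\!\int|\rho_1-\rho_0|\,dx\le\frac B2\int_0^1\mathbb E|S_\lambda|\,d\lambda. \tag{3}$$

Conditionally on $\omega,Z_0,\dots,Z_{t-1}$, the vector $H^\lambda_t$ and the earlier summands of $S_\lambda$ are fixed, and $\langle H_t^\lambda,Z_t\rangle\sim\mathcal N(0,\|H^\lambda_t\|^2)$. In particular, the summands are orthogonal. By the triangle inequality for $k=1$ and by orthogonality for $k=2$,

$$(\mathbb E|S_\lambda|)^k\le\mathbb E|S_\lambda|^k\le\sum_t\mathbb E|\langle H^\lambda_t,Z_t\rangle|^k=\gamma_k^k\sum_t\mathbb E\|H_t^\lambda\|^k.$$

Finally, $\theta_t^\lambda$ is independent of $\omega_t$, so $\mathbb E\|H_t^\lambda\|^k\le\sup_x\mathbb E\|h_t(x,\omega_t)\|^k$. Substitute into (3). ∎

**One round.** Fix $\mathcal D$ and a replacement $\mathcal D'$ of level $\ell$ at client $u$. Write $p=p_\ell$ and $K=K_\ell$. Primes denote quantities computed from $\mathcal D'$ with the same sampling choices. Set

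$$h_t=\frac{F'_t-F_t}\nu=\mathbf 1\{u\in\mathcal M_t\}\,\frac{\bar\Delta'_u-\bar\Delta_u}{\sigma C}.$$

By (1), the chains $\theta^0$ and $\theta^1$ of Lemma 2 are then the runs on $\mathcal D$ and $\mathcal D'$.

Fix $t$ and a starting point $x$. Let $y_r$ and $y'_r$ be the two local trajectories of client $u$ from $x$, and put $\delta_r=g'_{u,r}(y_r)-g_{u,r}(y_r)$. Since $g'_{u,r}$ is $\beta$-Lipschitz,

$$\|y'_{r+1}-y_{r+1}\|\le(1+\eta_t\beta)\|y'_r-y_r\|+\eta_t\|\delta_r\|.$$

Thus $\|y'_\tau-y_\tau\|\le\eta_te^{\eta_t\beta\tau}\sum_{r<\tau}\|\delta_r\|$.

Let $A$ be the event that $u$ is selected and one of its mini-batches contains a replaced index. Outside $A$ we have $h_t=0$. Moreover $\Pr(A)\le p$, with equality for client replacement and by a union bound over the $\tau$ mini-batches for sample replacement. Projection onto the ball is $1$-Lipschitz and the ball has diameter $2C$, so

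$$\|h_t(x,\omega_t)\|\le\frac{\mathbf 1_A}{\sigma C}\min\Big\{2C,\ \eta_te^{\eta_t\beta\tau}\sum_{r<\tau}\|\delta_r\|\Big\}. \tag{4}$$

We claim that at both levels

$$\mathbb E\big[\mathbf 1_A\|\delta_r\|^k\big]\le p\,(2K)^k. \tag{5}$$

**Client replacement.** At any point $y$, let $w=\nabla\hat\Phi'_u-\nabla\hat\Phi_u$. Then $\nabla\hat\Phi'-\nabla\hat\Phi=w/M$, and Assumption 3 gives

$$\Big(1-\frac1M\Big)\|w\|=\big\|(\nabla\hat\Phi'_u-\nabla\hat\Phi')-(\nabla\hat\Phi_u-\nabla\hat\Phi)\big\|\le2G.$$

By Assumption 2 and convexity of $\|\cdot\|^2$, the mini-batch errors $g_{u,r}(y)-\nabla\hat\Phi_u(y)$ and $g'_{u,r}(y)-\nabla\hat\Phi'_u(y)$ each have $L^2$ norm at most $\varsigma$. This remains true at $y=y_r$, which is independent of $J_{u,r}$. By the triangle inequality, $\delta_r$ has $L^2$ norm, and hence $L^k$ norm, at most $2\varsigma+2MG/(M-1)=2K$. The event $A=\{u\in\mathcal M_t\}$ is independent of $\delta_r$, so (5) follows.

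**Sample replacement.** For $g=\nabla\phi(y;z)$, Assumptions 1 and 4 give

$$0\le\phi(y-g/\beta;z)\le\phi(y;z)-\frac{\|g\|^2}{2\beta}\le B-\frac{\|g\|^2}{2\beta}.$$

Every gradient therefore has norm at most $\sqrt{2\beta B}$. The two mini-batches differ in at most one sample, so $\|\delta_r\|\le2\sqrt{2\beta B}/b=2K$, and (5) follows.

**Combining the estimates.** From (4), (5) and the triangle inequality in $L^k$, for every $x$,

$$\mathbb E\|h_t(x,\omega_t)\|^k\le p\Big(\frac2\sigma\Big)^k\min\Big\{1,\ \frac{\tau K\eta_te^{\eta_t\beta\tau}}C\Big\}^k.$$

Lemma 2 with $f=\phi(\cdot;z)$ now yields, for every $z$,

$$|R(\mathcal D,z)-R(\mathcal D',z)|\le\frac{B\gamma_kp^{1/k}}\sigma\left(\sum_{t=0}^{T-1}\min\Big\{1,\ \frac{\tau K\eta_te^{\eta_t\beta\tau}}C\Big\}^k\right)^{1/k}.$$

A sum of minima is at most the minimum of the sums, and the left side never exceeds $B$. This proves the bound on $\Gamma_\ell$ in (2), and Lemma 1 gives the bounds on the generalization errors. ∎

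## C Proof of Corollary 1

When sample $z_{u,v}$ is replaced, $\mathbf 1_A\delta_r$ vanishes unless $u\in\mathcal M_t$ and $v\in J_{u,r}$. This event has probability $mb/(Mn_u)\le p_{\rm s}/\tau$. Since $\|\delta_r\|\le2K_{\rm s}$, inequality (5) holds with $K=\tau^{-1/k}K_{\rm s}$. The last step of Appendix B applies unchanged. ∎
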